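\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}^s}

\title{\textbf{Limit laws for degenerate U-statistics with H\"older kernels of bounded associated random vectors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stationary associated sequence in $[0,1]^d$ with summable covariances, and a kernel of H\"older smoothness $s$ which is degenerate of order $m$. We prove that $n^{m/2}(U_n-\theta)$ converges in law to a Gaussian chaos if $s>m+\lfloor m/2\rfloor(d-1)/2$, and that tightness can fail for every $s$ below this value. When the covariances are $O(j^{-a})$ with $a>1$, and the observations are either real-valued or nondecreasing functions of independent variables, the critical smoothness is $m/a$. The boundary values are not decided. The proof rests on an inequality for multilinear forms which needs only variance and covariance bounds.
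\end{abstract}

\noindent\textbf{Keywords}: {\it Associated random variables; Degenerate U-statistics; Gaussian chaos; Hoeffding decomposition; Subsampling.}

\section{Introduction}

The subject of this paper is the asymptotic distribution of the higher order terms in the Hoeffding decomposition of a U-statistic when the sample is associated. These terms determine the limit law whenever the kernel is degenerate. We first fix the terminology.

\begin{definition} (Esary et al. (1967)) A sequence of random vectors is associated if any two bounded, coordinate-wise nondecreasing functions of finitely many of its terms have nonnegative covariance. We say that it is of monotone type if all its coordinates are nondecreasing functions of one countable family of independent real random variables.
\end{definition}

Sequences of monotone type, such as moving sums and moving minima of independent variables, are associated. Throughout, $\{X_n,n\ge1\}$ is a strictly stationary associated sequence in $[0,1]^d$ with marginal law $F$. Let $S(x)$ be the sum of the coordinates of $x$, and put $S_n=S(X_n)$ and $r(j)=\Cov(S_1,S_{1+j})$. Our only further assumption on the dependence is that, for some $a\ge1$,
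\begin{equation}\label{eq:C}
u(n):=\sum_{j\ge n}r(j)=O(n^{1-a}).
\end{equation}
For $a=1$ this is summability of the covariances, the hypothesis of the central limit theorem of Newman (1980). For $a>1$ it follows from $r(j)=O(j^{-a})$.

For a symmetric kernel $\rho$ of degree $k$, let $U_n$ be the average of $\rho(X_{i_1},\dots,X_{i_k})$ over $1\le i_1<\dots<i_k\le n$, and let $\theta=\int\rho\,dF^k$. The H-decomposition (Lee (1990)) reads
\[
U_n=\theta+\sum_{p=1}^k\binom kp H_n^{(p)},\qquad
h^{(p)}(x_1,\dots,x_p)=\int\rho\;d(\delta_{x_1}-F)\cdots d(\delta_{x_p}-F)\,dF^{k-p},
\]
where $H_n^{(p)}$ is the U-statistic with kernel $h^{(p)}$. The kernel is degenerate of order $m$ if $h^{(p)}=0$ for all $p<m$. For i.i.d.\ samples and square integrable $\rho$, the variable $n^{m/2}(U_n-\theta)$ then converges to a multiple Wiener integral (Rubin and Vitale (1980), Dynkin and Mandelbaum (1983)).

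\begin{definition} Let $s=s_0+s_1$, where $s_0\ge0$ is an integer and $0<s_1\le1$. The Banach space $\Hs$ consists of the restrictions to $[0,1]^{dk}$ of the functions on $\R^{dk}$ whose derivatives up to order $s_0$ are bounded, those of order $s_0$ being H\"older continuous with exponent $s_1$. Thus $\mathcal H^1$ is the class of Lipschitz kernels.
\end{definition}

We ask how much smoothness the classical theorem needs under \eqref{eq:C}. The answer is expressed through
\[
\kappa(m,d)=m+\Big\lfloor\frac m2\Big\rfloor\frac{d-1}2 .
\]
Let $\rho\in\Hs$ be degenerate of order $m$. Theorem \ref{th:main} shows that $n^{m/2}(U_n-\theta)$ converges in law if $as>\kappa(m,d)$, whatever the degree $k$ and the marginal $F$. For sequences of monotone type, $as>m$ is enough. Theorem \ref{th:sharp} gives counterexamples whenever $as<m$ and, for $a=1$, whenever $s<\kappa(m,d)$. Together they identify the critical smoothness in three cases:
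\begin{center}
\begin{tabular}{ll}
real-valued observations, any $a\ge1$: & $m/a$;\\
monotone type, any $d$ and any $a\ge1$: & $m/a$;\\
summable covariances ($a=1$), any $d$: & $\kappa(m,d)$.
\end{tabular}
\end{center}
For $m\ge2$ and $d\ge2$, therefore, general associated sequences need strictly more smoothness under summable covariances than sequences of monotone type do.

Our starting point is Garg and Dewan (2015). For bounded real observations with a bounded density, and left-continuous kernels of bounded Hardy-Krause variation, they show that $H_n^{(2)}=o_P(n^{-1/2})$ if $\sum r(j)^\gamma<\infty$ for some $\gamma<1/6$. Garg and Dewan (2018) reach the same conclusion for kernels with bounded mixed derivatives if $\sum r(j)^{1/3}<\infty$. Neither paper obtains the limit of $H_n^{(2)}$. Dewan and Prakasa Rao (2001) do obtain a degenerate limit, assuming absolutely summable eigenvalues and uniformly regular eigenfunctions. The method of Beutner and Z\"ahle (2014) covers kernels of degree two that generate signed measures, provided the empirical process converges. Louhichi (2000) proves that convergence for $a>4$. Statistics of Cram\'er-von Mises type can be treated by limit theorems in Hilbert space (Morel and Suquet (2002)). We know of no earlier result under association that covers all orders of degeneracy, or that determines the smoothness required. For other kinds of dependence, see Borisov and Volodko (2009) on mixing sequences and Leucht (2012) on Lipschitz kernels under $\tau$-dependence. We borrow the use of a wavelet expansion of the kernel from Leucht's paper.

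The usual method is to bound the second moment of the statistic. It cannot work in our range, where $n^mE(U_n-\theta)^2$ may tend to infinity (Remark \ref{rem:moments}). We use instead the fact that association bounds the variance of every Lipschitz function of the sample, including maxima and distances to sets. This is enough to control polynomials of any degree.

Section 2 collects known results. Section 3 proves the inequality for multilinear forms, the limit theorem and its sharpness. Section 4 gives applications to Lipschitz kernels and to subsampling.

\section{Preliminaries}

Lipschitz constants $\Lip(f)$ and distances always refer to the norm $\|\cdot\|_1$. The letters $C$ and $c$ denote positive constants which may change from line to line.

\begin{definition} (Newman (1984)) For real functions on $\R^N$ we write $f\ll\tilde f$ if $\tilde f+f$ and $\tilde f-f$ are coordinate-wise nondecreasing. In particular, a Lipschitz function satisfies $f\ll\Lip(f)\sum_ix_i$.
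\end{definition}

\begin{lemma}\label{lem:newman} (Newman (1984)) If $Y$ is a bounded associated vector, $f\ll\tilde f$ and $g\ll\tilde g$, then
$|\Cov(f(Y),g(Y))|\le\Cov(\tilde f(Y),\tilde g(Y))$.
\end{lemma}

\begin{lemma}\label{lem:clt} (Newman (1983), Burton et al. (1986)) Suppose $\sum r(j)<\infty$. For Lipschitz $f$ put $G_n(f)=n^{-1/2}\sum_{i\le n}(f(X_i)-Ef(X_i))$. The finite-dimensional laws of $G_n$ converge to those of a centered Gaussian process $G$ with covariance
\[
\Gamma(f,g)=\Sigma(f,g)+\sum_{j\ge1}\big\{\Cov(f(X_1),g(X_{1+j}))+\Cov(g(X_1),f(X_{1+j}))\big\},
\]
where $\Sigma(f,g)=\Cov(f(X_1),g(X_1))$.
\end{lemma}

\begin{lemma}\label{lem:es} (Efron and Stein (1981), Steele (1986)) If a function of independent variables changes by at most $c_i$ when the $i$th variable is altered, then its variance is at most $\frac12\sum c_i^2$.
\end{lemma}

\begin{lemma}\label{lem:wave} (Meyer (1992)) Let $s>0$. There is a Lipschitz function $\phi$ on $\R^d$, supported in $[0,b_0]^d$ for some integer $b_0$, with the following property. For $j\ge0$ put $J=2^j$, $B=\{-b_0,\dots,J\}^d$ and $\phi_b(x)=\phi(Jx-b)$. Every symmetric $\rho\in\Hs$ is a uniformly convergent sum $\sum_{j\ge0}\rho_j$, where
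\[
\rho_j(x_1,\dots,x_k)=\sum_{b_1,\dots,b_k\in B}c_{b_1\dots b_k}\,\phi_{b_1}(x_1)\cdots\phi_{b_k}(x_k),
\]
and the coefficients are symmetric and bounded by $C2^{-js}\|\rho\|_{\Hs}$.
\end{lemma}

Here $\phi$ is a tensor product of sufficiently regular Daubechies scaling functions. If $\Pi_j$ is the corresponding projection, applied to a symmetric extension of $\rho$, then $\|\rho-\Pi_j\rho\|_\infty\le C2^{-js}\|\rho\|_{\Hs}$. One takes $\rho_0=\Pi_0\rho$ and $\rho_j=\Pi_j\rho-\Pi_{j-1}\rho$.

\begin{lemma}\label{lem:gauss} (Houdr\'e et al. (1998)) Let $\eta,\eta'$ be independent centered Gaussian vectors with covariance matrix $\Lambda$, and let $f,g$ be smooth with bounded gradients. Then
\[
\Cov(f(\eta),g(\eta))=\int_0^1E\big\langle\nabla f(\eta),\Lambda\nabla g(t\eta+\sqrt{1-t^2}\,\eta')\big\rangle\,dt .
\]
\end{lemma}

\begin{lemma}\label{lem:cw} (Carbery and Wright (2001)) There is $c_m>0$ such that every polynomial $W$ of degree at most $m$ in jointly Gaussian variables satisfies $P(|W|\ge c_m\|W\|_{L_2})\ge3/4$.
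\end{lemma}

\section{Limiting behavior of degenerate U-statistics based on H\"older kernels}

The main results are Theorem \ref{th:main} and Theorem \ref{th:sharp}. We begin with two lemmas about a general random vector.

\subsection{An inequality for multilinear forms}

Let $Z$ be a bounded centered random vector in $\R^N$. For $\epsilon\in\{-1,1\}^N$ and $v\in\R^N$, write $\epsilon v$ for the coordinate-wise product. We consider two conditions.
\begin{itemize}
\item[(A1)] $\Var f(Z)\le\Lip(f)^2$ for every Lipschitz $f:\R^N\to\R$.
\item[(A2)] There are $D\ge1$ and a set $\mathcal V$ of at most $2N$ Euclidean unit vectors, including the coordinate vectors, such that
\[
|E\langle Z,f(Z)\rangle|\le D\max_{v\in\mathcal V}\Lip\langle\epsilon v,f\rangle
\]
for every $\epsilon\in\{-1,1\}^N$ and every Lipschitz map $f:\R^N\to\R^N$.
\end{itemize}

\begin{lemma}\label{lem:max} Assume (A1). If $\Lip(f_i)\le1$ and $Ef_i(Z)\le\mu$ for $1\le i\le K$, then $E\max_if_i(Z)\le\mu+\lceil\log_2K\rceil$.
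\end{lemma}
\begin{proof}
Let $K=2$, and let $\bar f_i=f_i(Z)-Ef_i(Z)$. Then
\[
E\max(f_1(Z),f_2(Z))\le\mu+E\max(\bar f_1,\bar f_2)=\mu+\tfrac12E|\bar f_1-\bar f_2|\le\mu+1 .
\]
The maximum of two functions with Lipschitz constant at most $1$ has the same property. So we may group the functions in pairs and repeat the argument $\lceil\log_2K\rceil$ times.
\end{proof}

A \emph{unit form} of degree $m$ is a polynomial $Q(z)=\sum A_{b_1\dots b_m}z_{b_1}\cdots z_{b_m}$, where the array $A$ is symmetric and its entries lie in $[-1,1]$. The proof of the next lemma is an induction on derivatives, as in the higher order concentration inequalities of Adamczak and Wolff (2015). Those require a Sobolev-type inequality, which is not available here.

\begin{lemma}\label{lem:forms} Assume (A1) and (A2), and put $L=1+\log N$. There is a constant $C$, depending only on $m$, such that any $K$ unit forms $Q_1,\dots,Q_K$ of degree $m$ satisfy
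\[
E\max_i|Q_i(Z)|^{1/m}\le CL^C(1+\log K)\,D^{\lfloor m/2\rfloor/m}.
\]
\end{lemma}
\begin{proof}
Write $x\lesssim y$ if $x\le CL^Cy$ with $C$ depending only on $m$, and put $D_m=D^{\lfloor m/2\rfloor}$. We prove the following claim by induction on $m$. For each unit form $Q$ of degree $m$ there are a number $w$ and a function $\psi\ge0$, with $\Lip(\psi)\le1$ and $E\psi(Z)\le1$, such that
\begin{equation}\label{eq:claim}
|w|\lesssim D_m,\qquad |Q(z)-w|+\|\nabla Q(z)\|_\infty\lesssim D_{m-1}(1+\psi(z))^m\quad\text{for all }z\in\R^N.
\end{equation}
The lemma follows from the claim and Lemma \ref{lem:max}, applied to the functions $\psi$ of $Q_1,\dots,Q_K$. For $m=1$ take $w=0$ and $\psi=|Q|$. Now let $m\ge2$.

\emph{The gradient.} Choose $\epsilon$ uniformly at random. Hoeffding's inequality and a union bound over at most $2N^m$ events show that some $\epsilon$ satisfies
\[
\Big|\sum_b\epsilon_bv_bA_{b\,b_2\dots b_m}\Big|\le C\sqrt L\qquad\text{for all }v\in\mathcal V\text{ and all }b_2,\dots,b_m .
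\]
Fix this $\epsilon$ and put $Q_v=\langle\epsilon v,\nabla Q\rangle$. Each $Q_v$ is $C\sqrt L$ times a unit form of degree $m-1$. Apply the induction hypothesis to these forms, and let $\psi_1$ be the maximum of the resulting functions. By Lemma \ref{lem:max}, $E\psi_1(Z)\lesssim1$. There are numbers $w_v$ such that
\begin{equation}\label{eq:Qv}
|w_v|\lesssim D_{m-1},\qquad|Q_v(z)-w_v|+\|\nabla Q_v(z)\|_\infty\lesssim D_{m-2}(1+\psi_1(z))^{m-1}.
\end{equation}
Since $\mathcal V$ contains the coordinate vectors, it follows that
\begin{equation}\label{eq:grad}
\|\nabla Q(z)\|_\infty\lesssim D_{m-1}(1+\psi_1(z))^{m-1}.
\end{equation}

\emph{The fluctuations.} Let $w$ be a median of $Q(Z)$. Let $\psi_2(z)$ be the larger of the distances from $z$ to $\{Q\le w\}$ and to $\{Q\ge w\}$. Each of these distances vanishes at $Z$ with probability at least $1/2$ and has variance at most $1$, so its mean is at most $\sqrt2$. Hence $E\psi_2(Z)\le3$. Join $z$ to the nearest point of the set on the other side of the level $w$, and integrate \eqref{eq:grad} along the segment. This gives
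\[
|Q(z)-w|\lesssim D_{m-1}(1+\psi_1(z)+\psi_2(z))^m .
\]
Put $R=2+E(\psi_1+\psi_2)(Z)\lesssim1$ and $\psi=(\psi_1+\psi_2)/R$. Then the second inequality in \eqref{eq:claim} holds.

\emph{The median.} Let $\chi=\min\{1,(3-\psi)_+\}$. Markov's inequality gives $E\chi(Z)\ge1/2$. Fix $z_0$ with $\psi(z_0)\le2$, and put $f(z)=\chi(z)(\nabla Q(z)-\nabla Q(z_0))$. By Euler's identity,
\[
m\,\chi(Z)Q(Z)=\chi(Z)\langle Z,\nabla Q(z_0)\rangle+\langle Z,f(Z)\rangle .
\]
By (A1) and \eqref{eq:grad}, the first term has absolute mean at most $\|\nabla Q(z_0)\|_\infty\lesssim D_{m-1}$. For the second, note that $\langle\epsilon v,f\rangle=\chi\,(Q_v-Q_v(z_0))$ vanishes outside $\{\psi\le3\}$. On that set $\psi_1\le3R$, so by \eqref{eq:Qv} both $|Q_v-Q_v(z_0)|$ and $\|\nabla Q_v\|_\infty$ are $\lesssim D_{m-2}$. The product rule gives $\Lip\langle\epsilon v,f\rangle\lesssim D_{m-2}$, and (A2) gives $|E\langle Z,f(Z)\rangle|\lesssim DD_{m-2}=D_m$. Therefore
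\[
\tfrac12|w|\le|E\chi(Z)Q(Z)|+E\chi(Z)|Q(Z)-w|\lesssim D_m .
\]
This completes the induction.
\end{proof}

\subsection{The limit theorem}

Fix $1\le m\le k$. Put $\kappa=m$ if the sequence is of monotone type, and $\kappa=\kappa(m,d)$ otherwise. At level $j$ of Lemma \ref{lem:wave}, let $N=|B|$ and
\[
\Phi=(\phi_b)_{b\in B},\qquad y_i=\Phi(X_i)-E\Phi(X_i),\qquad Y=n^{-1/2}\sum_{i=1}^ny_i .
\]
The supports of the $\phi_b$ have bounded overlap, so
\begin{equation}\label{eq:Phi}
\|\Phi(x)\|_1\le C,\qquad\|\Phi(x)-\Phi(x')\|_1\le C_0J\|x-x'\|_1 .
\end{equation}
In this subsection, constants do not depend on $j$ or $n$.

\begin{lemma}\label{lem:emp} Assume \eqref{eq:C}. For $1\le q\le m$ and any family $\mathcal Q$ of at most $N^k$ unit forms of degree $q$,
\[
E\max_{Q\in\mathcal Q}|Q(Y)|^{1/m}\le C(1+j)^C\,2^{j\kappa/(am)} .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: random thinning.} For vectors $z_1,\dots,z_p$ write $z_T=\sum_{i\in T}z_i$. If $p>m$, then $\sum_{T\subset\{1,\dots,p\}}(-1)^{|T|}Q(z_T)=0$, because $Q$ has degree at most $m$. Using this repeatedly, we can write $Q(z_1+\dots+z_p)$ as a linear combination of the $Q(z_T)$ with $|T|\le m$. The coefficients depend only on $p$ and $m$. We use this reduction twice.

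Cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell=\lceil J^{2/a}\rceil$, the last one possibly shorter. Sort the blocks into $m+1$ classes by their position modulo $m+1$. A union of at most $m$ classes misses some class. It therefore splits into clusters of at most $m\ell$ indices, with any two clusters more than $\ell$ apart.

Next, give these clusters independent uniform colors from $\{1,\dots,2m\}$, independently of the sample, and apply the reduction to the $2m$ color classes. Since $x\mapsto|x|^{1/m}$ is subadditive, it suffices to prove the lemma with $Y$ replaced by
\[
Z=n^{-1/2}\sum_{i\in I}y_i,
\]
where $I$ is the union of the clusters whose color lies in a fixed set $T$ with $|T|\le m$.

\emph{Step 2: variances.} Choose a set $T'$ of colors, disjoint from $T$ and of the same size, and define $I'$ and $Z'$ from it. Let $\Lip(f)\le1$. Changing the color of a cluster of size $l$ moves $Z$ by at most $Cln^{-1/2}$, and the squares of the cluster sizes sum to at most $m\ell n$. By Lemma \ref{lem:es}, the conditional variance of $f(Z)$ given the sample is at most $C\ell$. Given the sample, $Z$ and $Z'$ have the same law. Hence $E(f(Z)-f(Z'))^2\le C\ell$, and
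\[
\Var f(Z)\le\Cov(f(Z),f(Z'))+C\ell .
\]
Now condition on the colors. By Lemma \ref{lem:es} again, the conditional means of $f(Z)$ and $f(Z')$ have variance at most $C\ell$. By \eqref{eq:Phi} and Lemma \ref{lem:newman}, their conditional covariance is at most
\[
CJ^2n^{-1}\sum_{i\in I,\,i'\in I'}r(|i-i'|)\le CJ^2u(\ell),
\]
since $I$ and $I'$ are more than $\ell$ apart. It follows that
\begin{equation}\label{eq:A1}
\Var f(Z)\le C(\ell+J^2\ell^{1-a})\le CJ^{2/a}.
\end{equation}

\emph{Step 3: covariances.} Split $B$ into the layers $B_t=\{b\in B:S(b)=t\}$, which have sizes $M_t\le CJ^{d-1}$. If $|c_b|\le1$, the function $\sum_{b\in B_t}c_b\phi_b$ has Lipschitz constant at most $C_0J$ and vanishes outside the slab $t\le JS(x)\le t+db_0$. Therefore
\begin{equation}\label{eq:layer}
\sum_{b\in B_t}c_b\phi_b\ll g_t:=C_0\min\{(JS-t)_+,\,db_0\},\qquad\text{and}\qquad\sum_tg_t\ll CJS .
\end{equation}
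On each layer choose an orthonormal basis whose entries are at most $(2/M_t)^{1/2}$ in absolute value. The rows of the matrix $M_t^{-1/2}(\cos+\sin)(2\pi ll'/M_t)$, $1\le l,l'\le M_t$, will do. Let $\mathcal V$ consist of these $N$ vectors and the coordinate vectors.

Let $f:\R^N\to\R^N$ satisfy $\Lip\langle\epsilon v,f\rangle\le1$ for all $v\in\mathcal V$, and condition on the colors. Fix an integer $\ell'\ge1$. For $i\in I$, let $Z^i$ be $Z$ without the terms whose index is at distance less than $\ell'$ from $i$. Every coordinate of $f$ has Lipschitz constant at most $1$, so
\begin{equation}\label{eq:near}
|\langle y_i,f(Z)-f(Z^i)\rangle|\le C\ell'n^{-1/2}.
\end{equation}
Let $T_i$ be the sum of the $S_{i'}$ with $i'\le n$ and $|i'-i|\ge\ell'$. As a function of the sample, $\langle\epsilon v,f(Z^i)\rangle\ll CJn^{-1/2}T_i$. Expand the inner product $\langle y_i,f(Z^i)\rangle$ in the orthonormal basis formed by the vectors $\epsilon v$ of the layers. Then \eqref{eq:layer} and Lemma \ref{lem:newman} give
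\begin{equation}\label{eq:far}
|E\langle y_i,f(Z^i)\rangle|\le CJn^{-1/2}\sum_tM_t^{1/2}\,\Cov(g_t(X_i),T_i)\le CJ^{(d+3)/2}n^{-1/2}u(\ell').
\end{equation}

For a sequence of monotone type the exponent $(d+3)/2$ can be replaced by $2$. To see this, let $\xi_1,\xi_2,\dots$ be the underlying independent variables, and let $\xi_e'$ be independent copies. For a bounded function $V$ of $(\xi_e)$, let $V_e$ be obtained by integrating out $\xi_{e+1},\xi_{e+2},\dots$, and put
\[
\Delta_eV=V_e(\xi_1,\dots,\xi_{e-1},\xi_e)-V_e(\xi_1,\dots,\xi_{e-1},\xi_e').
\]
Orthogonality of martingale differences gives $\Cov(V,V')=\frac12\sum_eE(\Delta_eV\,\Delta_eV')$. Replacing $\xi_e'$ by $\xi_e$ moves all coordinates of the sample in the same direction. Hence $\Delta_eS_i\,\Delta_eT_i\ge0$ and, by \eqref{eq:Phi},
\[
\sum_b|\Delta_e\phi_b(X_i)|\le CJ|\Delta_eS_i|,\qquad\max_b|\Delta_ef_b(Z^i)|\le CJn^{-1/2}|\Delta_eT_i| .
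\]
Thus $|E\langle y_i,f(Z^i)\rangle|\le CJ^2n^{-1/2}\Cov(S_i,T_i)\le CJ^2n^{-1/2}u(\ell')$.

Put $\nu=2$ for a sequence of monotone type and $\nu=(d+3)/2$ otherwise, and take $\ell'=\lceil J^{\nu/a}\rceil$. Summing \eqref{eq:near} and \eqref{eq:far} over $i\in I$, we get
\begin{equation}\label{eq:A2}
|E\langle Z,f(Z)\rangle|\le C(\ell'+J^\nu u(\ell'))\le CJ^{\nu/a}.
\end{equation}

\emph{Step 4.} By \eqref{eq:A1} and \eqref{eq:A2}, the vector $Z/(CJ^{1/a})$ satisfies (A1), and (A2) with $D=C'J^{(\nu-2)/a}$. Apply Lemma \ref{lem:forms} in degree $q$, and then Jensen's inequality to pass from the exponent $1/q$ to $1/m$. The result follows because $\log N\le C(1+j)$ and $q+\lfloor q/2\rfloor(\nu-2)\le\kappa$.
\end{proof}

We now describe the limit. For Lipschitz functions $f_1,\dots,f_m$ put
\begin{equation}\label{eq:W}
W_m(f_1\otimes\dots\otimes f_m)=\sum_\pi\ \prod_{\{i,i'\}\in\pi}\big(-\Sigma(f_i,f_{i'})\big)\prod_{\{i\}\in\pi}G(f_i),
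\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,m\}$ into singletons and pairs. Extend $W_m$ by linearity to finite sums of such products. For example, $W_2(f\otimes g)=G(f)G(g)-\Sigma(f,g)$. For i.i.d.\ observations $\Gamma=\Sigma$, and $W_m$ is the usual multiple Wiener integral. Finally, put
\[
R_n(\rho)=n^{m/2}\Big(U_n-\theta-\sum_{p=1}^{m-1}\binom kpH_n^{(p)}\Big)=n^{m/2}\sum_{p=m}^k\binom kpH_n^{(p)} .
\]
If $\rho$ is degenerate of order $m$, then $R_n(\rho)=n^{m/2}(U_n-\theta)$.

\begin{lemma}\label{lem:finite} Suppose $\sum r(j)<\infty$. If the symmetric kernel $\rho$ is a finite sum of products of Lipschitz functions, then $R_n(\rho)\xrightarrow{\mathcal L}\binom kmW_m(h^{(m)})$.
\end{lemma}
\begin{proof}
The kernel $h^{(p)}$ is a finite sum of products of centered Lipschitz functions. M\"obius inversion on the partitions $\pi$ of $\{1,\dots,p\}$ gives
\begin{equation}\label{eq:mobius}
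H_n^{(p)}=\frac{(n-p)!}{n!}\sum_\pi\mu(\pi)\sum_{i\sim\pi}h^{(p)}(X_{i_1},\dots,X_{i_p}).
\end{equation}
Here $i\sim\pi$ means that $(i_1,\dots,i_p)$ is constant on the blocks of $\pi$, and $\mu(\pi)=\prod_{K\in\pi}(-1)^{|K|-1}(|K|-1)!$.

For a product $f_1\otimes\dots\otimes f_p$ the inner sum factors over the blocks. After multiplication by $n^{-p/2}$, a singleton contributes $G_n(f_i)$. A pair contributes an average which converges in probability to $\Sigma(f_i,f_{i'})$. A larger block contributes $O(n^{-1/2})$. So $n^{p/2}H_n^{(p)}$ is a fixed polynomial in finitely many $G_n(f)$, up to $o_P(1)$, and Lemma \ref{lem:clt} shows that it converges in law to $W_p(h^{(p)})$. The terms of $R_n(\rho)$ with $p>m$ therefore tend to $0$ in probability.
\end{proof}

\begin{theorem}\label{th:main} Let $\{X_n\}$ be a stationary associated sequence in $[0,1]^d$ satisfying \eqref{eq:C} for some $a\ge1$. Let $\rho\in\Hs$ be symmetric of degree $k$, and let $1\le m\le k$. Assume either that $as>\kappa(m,d)$, or that the sequence is of monotone type and $as>m$. Let $h_j^{(m)}$ be the $m$th Hoeffding projection of $\rho_j$. Then the series $W_m(h^{(m)}):=\sum_jW_m(h_j^{(m)})$ converges almost surely, and
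\[
R_n(\rho)\xrightarrow{\mathcal L}\binom kmW_m(h^{(m)})\quad\text{as }n\to\infty .
\]
In particular, if $\rho$ is degenerate of order $m$, this is the limit law of $n^{m/2}(U_n-\theta)$.
\end{theorem}
\begin{proof}
Fix $j$ and $m\le p\le k$. Contract the last $k-p$ indices of the coefficients of $\rho_j$ against $E\Phi(X_1)$. By Lemma \ref{lem:wave} and \eqref{eq:Phi},
\[
h_j^{(p)}(X_{i_1},\dots,X_{i_p})=C2^{-js}A(y_{i_1},\dots,y_{i_p}),
\]
where $A$ is a symmetric $p$-linear form with entries in $[-1,1]$.

Consider in \eqref{eq:mobius} a partition with $q$ singletons and $q_*$ other blocks, and let $q'=\min(q,m)$. Summing over $q'$ of the singleton indices produces $q'$ copies of $\sqrt n\,Y$. There remain $q_*+q-q'$ free indices, and $\|y_i\|_1\le C$. So the contribution of this partition to $n^{m/2}H_n^{(p)}$ is at most
\[
C2^{-js}\,n^{m/2-p+q_*+q-q'/2}\max_{b_{q'+1},\dots,b_p}\big|A(Y,\dots,Y,e_{b_{q'+1}},\dots,e_{b_p})\big|,
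\]
where the $e_b$ are the coordinate vectors. Since $2q_*+q\le p$, the exponent of $n$ is at most $(m-p)/2\le0$ when $q\le m$, and equals $q_*+q-p\le0$ when $q>m$. The maximum is at most $1$ if $q'=0$, and otherwise Lemma \ref{lem:emp} applies to it. Hence
\begin{equation}\label{eq:tail}
\sup_{n\ge k}E|R_n(\rho_j)|^{1/m}\le C(1+j)^C\,2^{-j(s-\kappa/a)/m}.
\end{equation}
The right side is summable in $j$.

By Lemma \ref{lem:finite} and Fatou's lemma, the same bound holds for $E|W_m(h_j^{(m)})|^{1/m}$, so the series converges almost surely. For each $n$ we have $R_n(\rho)=\sum_jR_n(\rho_j)$. By \eqref{eq:tail}, the tails of this sum are small in probability uniformly in $n$. By Lemma \ref{lem:finite}, each partial sum converges in law to the corresponding partial sum of the limit. The standard approximation theorem for weak convergence (Billingsley (1999), Theorem 3.2) completes the proof.
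\end{proof}

\begin{remark}\label{rem:moments} Second moments need not converge. Let $d=1$ and $1<a<m$. Mark each interval of $l$ consecutive integers independently with probability $cl^{-a-2}$, where $c$ is small. Let $X_i$ be the indicator that $i$ lies in a marked interval. This sequence is of monotone type. The covariance $r(j)$ is at most the probability that one marked interval covers both $1$ and $1+j$, which is of order $j^{-a}$. Theorem \ref{th:main} thus applies to $\rho=\prod_{i\le m}(x_i-EX_1)$. However, one marked interval covers $\{1,\dots,n\}$ with probability of order $n^{-a}$, and then $U_n=(1-EX_1)^m$. So $n^mEU_n^2\ge cn^{m-a}\to\infty$.
\end{remark}

\subsection{Sharpness of the conditions}

The counterexamples are assembled from sequences whose dependence is concentrated at one spatial scale. Their association is verified by a variant of the argument of Pitt (1982), with the positive orthant replaced by a circular cone. In this subsection $J$, $N$ and $\phi_b$ have a new meaning.

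\begin{lemma}\label{lem:block} Let $a>1$ and let $J>32$ be an integer. Put $M=J^{d-1}$ and $N=J^d$. There exist a stationary associated sequence $\{X_i\}$ in $[0,1]^d$, vectors $v_1,\dots,v_N\in\R^M$, and smooth functions $\phi_1,\dots,\phi_N$ with disjoint supports in $(0,1)^d$, such that the following hold with constants independent of $J$.
\begin{itemize}
\item[(a)] $X_1$ has a density bounded by $C$, and $r(j)\le Cj^{-a}$ for $j\ge1$. If $d=1$, the sequence is of monotone type.
\item[(b)] The derivatives of order $l$ of $\phi_b$ are bounded by $C_lJ^l$. For $j\ge1$,
\[
\Cov(\phi_b(X_1),\phi_{b'}(X_{1+j}))=\gamma_j\langle v_b,v_{b'}\rangle,\qquad\text{where }\sum_{j\ge1}\gamma_j\ge cN^{2/a-2}.
\]
\item[(c)] $\sum_b|v_{b,1}|\ge cJ/\sqrt{\log J}$ and $\sum_{b,b'}|\langle v_b,v_{b'}\rangle|\ge cJ^2\sqrt M/\log J$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The state space.} Arrange the $N$ labels $b$ in $M$ rows of length $J$, and attach two states $b^-$ and $b^+$ to each label. A row $b_1,\dots,b_J$ gives a chain $b_1^-<b_1^+<b_2^-<\dots<b_J^+$. Let $\Omega$ be the union of these mutually incomparable chains, together with a least state $\bot$ and a greatest state $\top$.

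Assign the box $[0,1/3]^d$ to $\bot$ and the box $[2/3,1]^d$ to $\top$. Tile $[1/3,2/3]^d$ by $2J\times J\times\dots\times J$ congruent boxes, and assign them to the other states so that each chain runs along the first coordinate. Let $\Psi(\omega,\cdot)$ be the increasing affine map of $[0,1]^d$ onto the box of $\omega$. Then $\Psi$ is nondecreasing in both arguments.

\emph{The vectors.} Let $\sigma_b\in\{-1,1\}^M$ be independent and uniform. A \emph{selection} is a set $K$ with at most one label from each row. There are $(J+1)^M$ selections, and each satisfies $E\exp(\|\sum_{b\in K}\sigma_b\|_2^2/4M)\le2^{M/2}$. Put $\lambda=4\sqrt{\log(4J^2)}$. A union bound shows that, with probability at least $1-1/J$, we have $\|\sum_{b\in K}\sigma_b\|_2\le\lambda M/2$ for every selection.

The variable $T=\sum_{b,b'}|\langle\sigma_b,\sigma_{b'}\rangle|$ has mean at least $N^2\sqrt{M/2}$, by Khintchine's inequality, and $L_2$ norm at most $2N^2\sqrt M$. By the Paley-Zygmund inequality, $T\ge ET/2$ with probability at least $1/32$. Fix signs for which both events occur, and put $v_b=\sigma_b/(\lambda M)$. Then (c) holds, $\|v_b\|_1\le1$, and
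\begin{equation}\label{eq:sel}
\Big\|\sum_{b\in K}v_b\Big\|_2\le\frac12\qquad\text{for every selection }K .
\end{equation}

\emph{A family of laws.} Let $\mu$ give mass $1/3$ to each of $\bot$ and $\top$, and mass $1/(6N)$ to every other state. Put $\tau=1/(24N)$ and $\alpha(t)=\sqrt M\arctan(t/\sqrt M)$. Then $0<\alpha'\le1$ and $|\alpha''|\le\alpha'/\sqrt M$. For $(t,z)\in\R\times\R^M$ define
\[
\mu_{t,z}=\mu+\tau\alpha(t)(\delta_\top-\delta_\bot)+\tau\alpha'(t)\sum_b\langle v_b,\sin z\rangle(\delta_{b^+}-\delta_{b^-}),
\]
where the sine is taken coordinate-wise. This is a probability measure, and it gives mass at least $1/4$ to each of $\bot$ and $\top$.

Each $\mu_{t,z}$ is associated for the order of $\Omega$. Indeed, if $V$ and $V'$ are upper sets other than $\emptyset$ and $\Omega$, the covariance of their indicators is
\[
\mu_{t,z}(V\cap V')\,\mu_{t,z}(V^c\cap V'^c)-\mu_{t,z}(V\setminus V')\,\mu_{t,z}(V'\setminus V)\ge\tfrac1{16}-\big(\tfrac14\big)^2=0 .
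\]
For such a set $V$, the labels with $b^+\in V$ and $b^-\notin V$ form a selection. Let $v_V$ be the sum of their vectors. Then
\[
\mu_{t,z}(V)=\mu(V)+\tau\alpha(t)+\tau\alpha'(t)\langle v_V,\sin z\rangle ,
\]
and \eqref{eq:sel} gives
\begin{equation}\label{eq:cone}
\|\nabla_z\mu_{t,z}(V)\|_2\le\tfrac12\tau\alpha'(t)\le\partial_t\mu_{t,z}(V)\le\tfrac32\tau .
\end{equation}
A nondecreasing function $f$ on $\Omega$ is a constant plus a nonnegative combination of indicators of upper sets. So the gradient of $\int f\,d\mu_{t,z}$ lies in the convex cone $\mathcal C=\{(t,z):t\ge\|z\|_2\}$. Any two vectors of $\mathcal C$ have a nonnegative inner product.

\emph{The sequence.} Let $\ell=\lceil N^{2/a}\rceil$, and let $\zeta_i$ be independent standard Gaussian vectors in $\R^{1+M}$. Put
\[
\eta_i=(t_i,z_i)=\ell^{-1/2}(\zeta_i+\dots+\zeta_{i+\ell-1}).
\]
The cross-covariance matrix of $\eta_i$ and $\eta_{i+j}$ is $w_j$ times the identity, where $w_j=(1-|j|/\ell)_+$. Given $(\eta_i)$, let the $\omega_i$ be independent with laws $\mu_{\eta_i}$. Put $X_i=\Psi(\omega_i,\xi_i)$, where the $\xi_i$ are uniform on $[0,1]^d$ and independent of each other and of everything else.

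Let $f$ and $g$ be bounded nondecreasing functions of $X_1,\dots,X_n$. Their conditional covariance given $(\eta_i)$ is nonnegative, because a product of associated laws is associated. The gradients of their conditional means with respect to each $\eta_i$ lie in $\mathcal C$. Since $w_j\ge0$, Lemma \ref{lem:gauss} shows that these conditional means also have nonnegative covariance. Hence $\{X_i\}$ is associated.

The same lemma and \eqref{eq:cone} give $r(j)\le C\tau^2w_j\le Cj^{-a}$ for $j\ge1$. The bound on the density is immediate. If $d=1$, then $\Omega$ is a chain, and $\mu_{t,z}$ increases stochastically in $t+z$ and in $t-z$. The quantile transform then writes $\omega_i$ as a nondecreasing function of $t_i+z_i$, $t_i-z_i$ and an independent uniform variable. The sequences $t_i\pm z_i$ are moving sums of two independent i.i.d.\ sequences. This proves (a).

Let $\phi_b$ be a rescaled copy of one fixed smooth bump, supported in the interior of the box of $b^+$ and having average $1$ on it. Then
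\[
E(\phi_b(X_i)\mid\eta_i)=\mu(b^+)+\tau\alpha'(t_i)\langle v_b,\sin z_i\rangle .
\]
Standard normal variables with correlation $w$ satisfy $E(\sin z\sin z')=e^{-1}\sinh w$. So the covariance formula in (b) holds with
\[
\gamma_j=\tau^2e^{-1}\sinh(w_j)\,E\big(\alpha'(t_1)\alpha'(t_{1+j})\big)\ge c\tau^2w_j .
\]
Since $\sum_{j\ge1}w_j=(\ell-1)/2$, this proves (b).
\end{proof}

\begin{theorem}\label{th:sharp} Let $m,d\ge1$ and $s>0$. In each of the following cases there exist a stationary associated sequence in $[0,1]^d$ with a bounded marginal density, and a symmetric kernel in $\Hs$ of degree $m$ which is degenerate of order $m$, such that $n^{m/2}(U_n-\theta)$ is not tight.
\begin{itemize}
\item[(i)] $a\ge1$ and $as<m$. The sequence can be taken of monotone type, with summable covariances and $r(j)=O(j^{-a})$.
\item[(ii)] $s<\kappa(m,d)$. The sequence can be taken with $r(j)=O(j^{-a})$ for some $a>1$.
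\end{itemize}
\end{theorem}
\begin{proof}
We construct an example with $r(j)=O(j^{-a})$, of monotone type if $d=1$, whenever
\begin{equation}\label{eq:range}
a>1\quad\text{and}\quad s<s_*:=\kappa(m,d)-md(1-1/a).
\end{equation}
Taking $a$ close to $1$ gives (ii). For $d=1$ we have $s_*=m/a$, which gives (i) for $a>1$; the case $a=1$ follows by using a slightly larger exponent. For $d>1$, (i) follows by appending independent uniform coordinates.

For $l\ge1$ let $\{X_i^{(l)}\}$ be independent sequences given by Lemma \ref{lem:block} with $J=J_l$, to be chosen below. Let the $\nu_i$ be i.i.d.\ and independent of these sequences, with $P(\nu_i=l)=\pi_l=(2^d-1)2^{-ld}$. Writing $\mathbf 1=(1,\dots,1)$, put
\[
X_i=2^{-\nu_i}\big(\mathbf 1+X_i^{(\nu_i)}\big).
\]
This is a nondecreasing function of $-\nu_i$ and the $X_i^{(l)}$. So $\{X_i\}$ is stationary and associated, and it is of monotone type if $d=1$. Its density is bounded. In the obvious notation, $r(j)=\sum_l\pi_l^24^{-l}r^{(l)}(j)\le Cj^{-a}$ for $j\ge1$.

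Fix $l$, write $J=J_l$, and put $f_b(x)=\phi_b(2^lx-\mathbf 1)$. By Lemma \ref{lem:block}(b),
\[
\Gamma(f_b,f_{b'})=\Sigma(f_b,f_{b'})+\beta^2\langle v_b,v_{b'}\rangle,\qquad\beta\ge c\pi_lN^{1/a-1}.
\]
We may therefore represent $G(f_b)$ as $G_0(f_b)+\beta\langle v_b,\zeta\rangle$, where $G_0$ is Gaussian with covariance $\Sigma$ and $\zeta$ is an independent standard Gaussian vector. Define
\[
g'=\sum_b\mathrm{sign}(v_{b,1})f_b,\qquad g''=\sum_{b,b'}\mathrm{sign}\langle v_b,v_{b'}\rangle\,f_b\otimes f_{b'} .
\]
Let $g_l$ be the symmetrization of the tensor product of $\lfloor m/2\rfloor$ copies of $g''$, with one further factor $g'$ if $m$ is odd. The $f_b$ have disjoint supports, so $\|g_l\|_{\Hs}\le C(2^lJ)^s$.

Integrate out $G_0$ in \eqref{eq:W}. By Wick's formula the pairings of $G_0$ cancel the factors $-\Sigma$, leaving
\[
E(W_m(g_l)\mid\zeta)=\beta^m\,Q_2^{\lfloor m/2\rfloor}\,Q_1^{\,m-2\lfloor m/2\rfloor},
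\]
where
\[
Q_1=\sum_b\mathrm{sign}(v_{b,1})\langle v_b,\zeta\rangle,\qquad Q_2=\sum_{b,b'}\mathrm{sign}\langle v_b,v_{b'}\rangle\,\langle v_b,\zeta\rangle\langle v_{b'},\zeta\rangle .
\]
The coefficient of $\zeta_1$ in $Q_1$ is $\sum_b|v_{b,1}|$, and $EQ_2=\sum_{b,b'}|\langle v_b,v_{b'}\rangle|$. By Lemma \ref{lem:block}(c) and Lemma \ref{lem:cw}, with probability at least $1/2$ we have both $|Q_1|\ge cJ/\sqrt{\log J}$ and $|Q_2|\ge cJ^2\sqrt M/\log J$. Consequently
\[
\frac{\|W_m(g_l)\|_{L_2}}{\|g_l\|_{\Hs}}\ge c\,\pi_l^m2^{-ls}\,J^{s_*-s}(\log J)^{-m/2}.
\]
By \eqref{eq:range} we can choose $J_l$ so that the right side exceeds $l$. Normalize $g_l$ to have norm $1$. Lemma \ref{lem:cw} then gives
\begin{equation}\label{eq:large}
P(|W_m(g_l)|\ge c_ml)\ge3/4 .
\end{equation}

Suppose that $\{R_n(\rho)\}$ were tight for every symmetric $\rho\in\Hs$ of degree $m$. Each $R_n$ is a continuous linear map from the Banach space of these kernels to the space of random variables with convergence in probability. By the Banach-Steinhaus theorem (Rudin (1991), Theorem 2.6), the maps $R_n$ would be equicontinuous. There would then be a constant $C$ with $P(|R_n(g_l)|>C)\le1/4$ for all $n$ and $l$. Letting $n\to\infty$ in Lemma \ref{lem:finite} gives $P(|W_m(g_l)|>C)\le1/4$, which contradicts \eqref{eq:large} for large $l$.

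So $R_n(\rho)=n^{m/2}H_n^{(m)}$ fails to be tight for some $\rho$. The projection $h^{(m)}$ of this $\rho$ lies in $\Hs$, is degenerate of order $m$, and is the required kernel.
\end{proof}

\begin{remark} Let $m,d\ge2$ and $m<s<\kappa(m,d)$. By Theorem \ref{th:main}, the sequence in (ii) cannot be of monotone type. The asymptotics of degenerate U-statistics thus distinguish association from its most familiar sufficient condition. See Kahn (2022) for the relation between the two notions for binary variables.
\end{remark}

\section{Applications}

\subsection{Lipschitz and smooth kernels}

Let $d=1$ and $r(j)=O(j^{-a})$ with $a>2$. Theorem \ref{th:main}, with $m=2$ and $s=1$, shows that
\[
n\big(U_n-\theta-kH_n^{(1)}\big)\xrightarrow{\mathcal L}\binom k2W_2(h^{(2)})
\]
for every symmetric Lipschitz kernel of degree $k\ge2$. No density is needed. This includes Gini's mean difference, for which $\rho(x,y)=|x-y|$. It also includes kernels of infinite Hardy-Krause variation, such as $(x-y)^2\cos(1/(x-y))$. By Theorem \ref{th:sharp}(i), the statement for all Lipschitz kernels is false for every $a<2$. If the kernel has bounded derivatives up to order two, any $a>1$ is enough.

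\subsection{Subsampling}

The limit law depends on the unknown covariance $\Gamma$. It can be estimated from overlapping blocks, by the method that Politis and Romano (1994) developed for mixing sequences. Let $U_{\ell,i}$ be the U-statistic computed from $X_{i+1},\dots,X_{i+\ell}$.

\begin{theorem} Assume the hypotheses of Theorem \ref{th:main}, and let $\rho$ be degenerate of order $m$. If $\ell=\ell_n\to\infty$ and $\ell/n\to0$, then
\[
\frac1{n-\ell+1}\sum_{i=0}^{n-\ell}I\big\{\ell^{m/2}(U_{\ell,i}-U_n)\le x\big\}\xrightarrow{\ p\ }P\Big(\binom kmW_m(h^{(m)})\le x\Big)
\]
at every continuity point $x$ of the right side.
\end{theorem}
\begin{proof}
By Theorem \ref{th:main}, $\ell^{m/2}(U_n-\theta)\to0$ in probability. Let $R_{\ell,i}(\rho)$ be $R_\ell(\rho)$ computed from the $i$th block, and let $\psi$ be bounded and Lipschitz. By stationarity and Theorem \ref{th:main}, the average over $i$ of $\psi(R_{\ell,i}(\rho))$ has the correct limiting mean. It suffices to show that this average minus its mean tends to $0$ in $L_1$.

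By \eqref{eq:tail} we may replace $\rho$ by a finite sum $\rho_0+\dots+\rho_j$, with an arbitrarily small error in $L_1$. By the proof of Lemma \ref{lem:finite}, $R_{\ell,i}$ is then a fixed polynomial in a vector $\xi_i$, up to $o_P(1)$. Here $\xi_i$ consists of finitely many statistics $G_\ell(f)$ computed from the $i$th block. These vectors are tight. With a further arbitrarily small error we may therefore replace $\psi(R_{\ell,i})$ by $\chi(\xi_i)$, where $\chi$ is bounded and Lipschitz.

Each observation belongs to at most $\ell$ blocks. Hence the average of the $\chi(\xi_i)$ is $\ll C\ell^{1/2}(n-\ell+1)^{-1}\sum_{i\le n}S_i$. By Lemma \ref{lem:newman} its variance is $O(\ell/n)$, which tends to $0$.
\end{proof}

\section{Conclusions}

For bounded associated sequences and H\"older kernels, degenerate U-statistics of every order have Gaussian chaos limits under an explicit condition on the smoothness and the covariances. The critical smoothness is $m/a$ for real-valued sequences and for sequences of monotone type. For general sequences in $[0,1]^d$ with summable covariances it is $\kappa(m,d)$.

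We have not decided what happens at the critical values. For general associated sequences with $m\ge2$, $d\ge2$ and $a>1$, a gap remains between our sufficient condition and the counterexamples. Unbounded observations and discontinuous kernels are not treated.

\begin{thebibliography}{99}\footnotesize
\bibitem{AW} Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162, 531--586.
\bibitem{BZ} Beutner, E. and Z\"ahle, H. (2014). Continuous mapping approach to the asymptotics of U- and V-statistics. \emph{Bernoulli} 20, 846--877.
\bibitem{Bi} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\bibitem{BV} Borisov, I.S. and Volodko, N. (2009). Orthogonal series and limit theorems for canonical U- and V-statistics of stationary connected observations. arXiv:0906.5465.
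\bibitem{BDD} Burton, R.M., Dabrowski, A.R. and Dehling, H. (1986). An invariance principle for weakly associated random vectors. \emph{Stochastic Process. Appl.} 23, 301--306.
\bibitem{CW} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\bibitem{DP} Dewan, I. and Prakasa Rao, B.L.S. (2001). Asymptotic normality for U-statistics of associated random variables. \emph{J. Statist. Plann. Inference} 97, 201--225.
\bibitem{DM} Dynkin, E.B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.} 11, 739--745.
\bibitem{ES} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
\bibitem{EPW} Esary, J.D., Proschan, F. and Walkup, D.W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.
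\bibitem{GD15} Garg, M. and Dewan, I. (2015). On asymptotic behavior of U-statistics for associated random variables. \emph{Statist. Probab. Lett.} 105, 209--220.
\bibitem{GD18} Garg, M. and Dewan, I. (2018). On limiting distribution of U-statistics based on associated random variables. \emph{Statist. Probab. Lett.} 132, 7--16.
\bibitem{HPS} Houdr\'e, C., P\'erez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 651--668.
\bibitem{Ka} Kahn, J. (2022). A note on positive association. arXiv:2210.08653.
\bibitem{Lee} Lee, A.J. (1990). \emph{U-Statistics: Theory and Practice}. Marcel Dekker.
\bibitem{Leu} Leucht, A. (2012). Degenerate U- and V-statistics under weak dependence: asymptotic theory and bootstrap consistency. \emph{Bernoulli} 18, 552--585.
\bibitem{Lo} Louhichi, S. (2000). Weak convergence for empirical processes of associated sequences. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 547--567.
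\bibitem{Me} Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.
\bibitem{MS} Morel, B. and Suquet, Ch. (2002). Hilbertian invariance principles for the empirical process under association. \emph{Math. Methods Statist.} 11, 203--220.
\bibitem{N80} Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.
\bibitem{N83} Newman, C.M. (1983). A general central limit theorem for FKG systems. \emph{Comm. Math. Phys.} 91, 75--80.
\bibitem{N84} Newman, C.M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes Monogr. Ser. 5, 127--140.
\bibitem{Pi} Pitt, L.D. (1982). Positively correlated normal variables are associated. \emph{Ann. Probab.} 10, 496--499.
\bibitem{PR} Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.
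\bibitem{RV} Rubin, H. and Vitale, R.A. (1980). Asymptotic distribution of symmetric statistics. \emph{Ann. Statist.} 8, 165--170.
\bibitem{Ru} Rudin, W. (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.
\bibitem{St} Steele, J.M. (1986). An Efron-Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.} 14, 753--758.
\end{thebibliography}

\end{document}
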